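# Properly Learning All Polynomials of Constant Degree Modulo Composites

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial over a finite ring, together with a set of accepting values, defines a Boolean function. Chattopadhyay, Gavaldà, Hansen and Thérien learned such functions from membership queries when the degree is constant and each variable occurs in a constant number of monomials. They left open whether the second condition is needed. We remove it. For every fixed finite ring and degree $d$, we give an exact, proper, deterministic learning algorithm that asks $n^{d+o(1)}$ membership queries and runs in time $n^{d+1+o(1)}$. A randomized version uses $O(n^d)$ queries and time, which is optimal. The same bounds hold for properly learning programs over any fixed finite nilpotent group of class $d$.

## 1 Introduction

Polynomials over a ring such as $\mathbb Z_6$ are among the simplest devices that count modulo two primes at once. A polynomial $P$ over a finite ring $\mathcal R$ and a set $A\subseteq\mathcal R$ *compute* the Boolean function that accepts $x\in\{0,1\}^n$ when $P(x)\in A$. For constant degree, this model has the same power as programs over finite nilpotent groups [13].

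A learner with membership queries sees only whether $P(x)$ lies in $A$, so it cannot interpolate $P$. Moreover, exponentially many polynomials may compute the same function. A *proper* learner has to find one of them, and must therefore coordinate its choices for about $n^d$ coefficients.

Chattopadhyay, Gavaldà, Hansen and Thérien [7, Theorem 9 and Corollary 10] solved this problem for *read-$k$* polynomials, in which no variable occurs in more than $k$ monomials. The exponent of their running time grows with $k$, with $d$ and with the ring. They posed the removal of the read restriction as the next question, and suggested that it might be achieved by giving up properness. They also noted that their theorem does not appear to transfer to programs over nilpotent groups.

**Our Result** Fix a finite ring $\mathcal R$ and $d\ge1$. We learn every function computed by a polynomial of degree at most $d$ over $\mathcal R$ with an unknown accepting set. The output is again such a polynomial with an accepting set, and it is correct on all inputs. Theorem 12 gives three versions of the learner:

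1. a deterministic polynomial-time version that queries only inputs of constant weight, as in [7];
2. a deterministic version with $n^{d+o(1)}$ queries and time $n^{d+1+o(1)}$;
3. a randomized version with $O(n^d)$ queries and time.

Every learner needs $\Omega(n^d)$ queries. Thus the query exponent is exactly $d$ for every nonzero ring. Section 4 extends these results to programs over nilpotent groups, and gives an improper algorithm for growing degree. The constants hidden in our proper algorithms are computable from $\mathcal R$ and $d$, but we have no explicit estimate for them.

**Overview of Our Techniques** Given a set $J$ of variables, call two monomials equivalent if the target function looks the same on the variables of either monomial together with $J$. We prove that, for some $J$ of constant size, the target has a representation in which equivalent monomials have equal coefficients.

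This plan comes from [7], where it is carried out for monomials that do not interact with a "magic set" $J$. The read restriction ensures that only constantly many variables interact with $J$. Without it, all of them may, and changing a single coefficient can change the function.

We instead alter the polynomial by identifying variables, which changes many coefficients at once and never raises the degree. Our main lemma constructs identifications that correct one monomial and are invisible to the Boolean function. It is proved for polynomials in infinitely many variables. Compactness then shows that a suitable $J$ can be assembled from a constant number of counterexamples.

**Relations to Existing Work** The closest results are [7] and the degree-one case, due to Gavaldà and Thérien [8]. We know of no earlier polynomial-time exact learner for unrestricted polynomials of degree two or more over general rings.

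Over a single finite field $\mathbb K$, higher-order Fourier analysis gives polynomial-time algorithms that write a constant-degree polynomial on $\mathbb K^n$ as a prescribed function of a few low-degree polynomials [3, 4, 5]. Those theorems do not cover mixed moduli on the Boolean cube. The finiteness theorems of Blatter, Draisma and Rupniewski [6], in which families of tensors simplify after a bounded number of coordinates is set aside, guided our search for Theorem 8. Our proof does not use them. Lee, Lovett, Nareddy and Viola [12] construct pseudorandom generators for degree $d$ modulo $m$ with seed length $2^{O(dm^2)}\log(n/\varepsilon)$. We need a test set whose exponent is independent of the ring, and construct one directly.

Several tools are borrowed. Combining Ramsey's theorem with divisibility of binomial coefficients is the method of Péladeau and Thérien [13]. Enlarging a set of tests by counterexamples goes back to Angluin [1]. Lemma 5 uses the balanced-slice argument of Bafna, Srinivasan and Sudan [2], and density bounds of that kind are known for supernilpotent algebras [11].

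## 2 Preliminaries

### 2.1 Polynomials over Finite Rings

We identify an assignment with the set of variables it sets to 1. Sets of variables are linearly ordered. In Sect. 3.3 they may be countably infinite, but assignments are always finite. Running times refer to a word RAM, with queries written as lists of their elements.

On Boolean inputs only the additive group $G$ of the ring matters. A *polynomial of degree at most $D$* on $V$ is a map
$$P(x)=\sum_{I\subseteq x,\ |I|\le D}p_I,\qquad p_I\in G .$$
We identify a monomial with its set $I$ of variables. Möbius inversion gives
$$p_I=\sum_{L\subseteq I}(-1)^{|I\setminus L|}P(L).\tag{1}$$

Let $W$ be finite, and let $(X_i)_{i\in W}$ be pairwise disjoint finite subsets of $V$, called *blocks*. Blocks may be empty. For any such family write $X_y=\bigcup_{i\in y}X_i$. The polynomial $y\mapsto P(X_y)$ on $W$ is a *minor* of $P$. It arises by identifying the variables within each block and setting the rest to 0, so its degree is at most $D$. Restrictions to subsets of $V$ are minors.

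The next definition lets us treat polynomials and programs together.

**Definition 1.** Let $\mathcal C$ be a class of polynomials over $G$ on finite sets, all of degree at most a constant $D\ge1$. We call $\mathcal C$ *$d$-admissible* if the following hold.

- **(A1)** $\mathcal C$ is closed under minors.
- **(A2)** Any table $\tau$ assigning elements of $G$ to the subsets of size at most $d$ of a finite set $V$ can be converted, in time $O(|V|^d)$, into a member $\hat\tau\in\mathcal C$ on $V$. The result can be evaluated at $x$ in time $O(1+|x|^d)$. If $Q\in\mathcal C$ is defined on $W\subseteq V$ and agrees with $\tau$ on the subsets of $W$ of size at most $d$, then it agrees with $\hat\tau$ on all subsets of $W$.

The class of all polynomials of degree at most $d$ is $d$-admissible: take $D=d$ and compute the coefficients of $\hat\tau$ by (1). The reader may keep this example in mind.

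Through Sect. 3 we fix $d\ge 1$ and a $d$-admissible class $\mathcal C$. Constants may depend on both. Let $F_{\mathcal C}$ be the set of functions computed by pairs $(P,A)$ with $P\in\mathcal C$ and $A\subseteq G$. By (A2), it contains $2^{O(n^d)}$ functions on $n$ variables.

### 2.2 Structural Properties of Polynomials

We use the following result in the form given in [7, Theorem 1]. It is stated there for commutative rings with unit, and every finite abelian group is the additive group of such a ring.

**Theorem 2 (Péladeau and Thérien [13]).** *For every finite abelian group $G$ and every $D$ there is a number $c(G,D)$ such that each value of a polynomial of degree at most $D$ over $G$ is attained on a set of size at most $c(G,D)$.*

Put $c=\max\{1,c(G\times G,D)\}$. A *disagreement set* is a set $Z=\{x: f(x)\ne f'(x)\}$, where $f,f'\in F_{\mathcal C}$ have the same variables. By (A1), each minor $\{y:X_y\in Z\}$ of $Z$ is again a disagreement set.

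If $f$ and $f'$ come from $P$ and $P'$, then membership in $Z$ depends only on the value of the polynomial $\bar P=(P,P')$ over $G\times G$. Theorem 2 therefore gives the following.

**Corollary 3 ([7, Corollary 4]).** *Every nonempty disagreement set has a member of size at most $c$.*

Put $M=|G|\cdot D!$.

**Lemma 4.** *Let $Q$ be a polynomial of degree at most $D$ on $[M]$, over $G$ or $G\times G$. If $Q(y)$ depends only on $|y|$ for $|y|\le D$, then $Q([M])=Q(\emptyset)$.*

*Proof.* By (1), all monomials of size $j\le D$ have the same coefficient $q_j$. Hence $Q([M])=\sum_{j\le D}\binom Mj q_j$. For $1\le j\le D$, the integer $\binom Mj=\frac Mj\binom{M-1}{j-1}$ is divisible by $|G|$, so that term vanishes. □

**Lemma 5.** *There is a constant $\delta>0$ such that every nonempty disagreement set $Z$ on $[n]$ has at least $\delta2^n$ members.*

*Proof.* By the finite Ramsey theorem, there is a multiple $k$ of $M$ with the following property. Whenever the subsets of size at most $D$ of a $k$-set are colored by $G\times G$, there is an $M$-subset within which the color depends only on the size.

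We claim that every polynomial $Q$ of degree at most $D$ over $G\times G$ on $[2k]$ satisfies $Q(y)=Q(\emptyset)$ for some $y$ with $|y|=k$. Start with $y=\emptyset$. While $|y|<k$, apply the choice of $k$ and Lemma 4 to the polynomial $y'\mapsto Q(y\cup y')$ on the remaining variables. This adds exactly $M$ elements to $y$ without changing $Q(y)$, and the claim follows.

Fix $x\in Z$ and choose $h:[n]\to[2k]$ uniformly at random. Let $x(y)$ be the symmetric difference of $x$ and $h^{-1}(y)$. The map $y\mapsto\bar P(x(y))$ has degree at most $D$, since each variable is replaced by a literal. By the claim, for every $h$ some $x(y)$ with $|y|=k$ lies in $Z$. For each fixed such $y$, the point $x(y)$ is uniformly distributed. A union bound gives $\binom{2k}k|Z|/2^n\ge1$. □

## 3 Learning with Membership Queries

Our algorithm calls a procedure **Consistent**$(Q,A)$. It either reports that $(Q,A)$ computes the target $f$, or returns a *counterexample*, an input on which the two functions differ. By Corollary 3, it can be implemented by trying all inputs of size at most $c$. Faster implementations are given in Sect. 3.5.

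### 3.1 Equivalence Relations Between Monomials

Let $f$ be a Boolean function on the finite subsets of $V$, and let $J,I,I'\subseteq V$ be finite. Write $I\equiv_JI'$ if there is an order-preserving bijection $\sigma:J\cup I\to J\cup I'$ that fixes $J$ pointwise, maps $I$ onto $I'$, and satisfies
$$f(\sigma(y))=f(y)\qquad\text{for all }y\subseteq J\cup I .$$
This is an equivalence relation with the following properties.

- **(E1)** The class of $I$ is described by the positions of $J$ and $I$ in the ordered set $J\cup I$, together with the truth table of $f$ on $J\cup I$. Hence the sets of size at most $d$ fall into at most $\kappa(|J|)$ classes, for an increasing function $\kappa$ depending only on $d$.
- **(E2)** If $J\subseteq K$ and $I\equiv_KI'$, then $I\equiv_JI'$.
- **(E3)** If $\sigma$ witnesses $I\equiv_JI'$, then $I\cap J=I'\cap J$, and $L\equiv_J\sigma(L)$ for every $L\subseteq J\cup I$.

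The last two follow by restricting $\sigma$.

A polynomial $Q$ on $W$, where $J\subseteq W\subseteq V$, is *$J$-uniform* if $Q(I)=Q(I')$ for all $I,I'\subseteq W$ of size at most $d$ with $I\equiv_JI'$. By (1) and (E3), such monomials then also have equal coefficients.

### 3.2 Idea of the Learning Algorithm

For $J$ of constant size, there are only constantly many $J$-uniform members of $\mathcal C$ on $[n]$. The learner tests them all. If they all fail, it adds the variables of a small counterexample for each of them to $J$, and starts again.

A larger $J$ produces more candidates, so it is not evident that this process stops quickly. Suppose it could run for arbitrarily many rounds. In the limit we would obtain one polynomial on countably many variables for which every finite $J$ fails. We now show that no such polynomial exists.

### 3.3 Making Equivalent Monomials Agree

In Lemmas 6 and 7, $V$ is finite or countable, $P$ is a polynomial of degree at most $D$ over $G$ on $V$, and $f$ is computed by $(P,A)$.

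For $e\ge1$ write $E=[e]$. An *$e$-frame* is a tuple $a=(a_1,\dots,a_e)$ of pairwise disjoint finite subsets of $V$. As before, $a_S=\bigcup_{k\in S}a_k$. Two $e$-frames $a$ and $b$, which may overlap each other, *match over* a finite set $U$ if both avoid $U$ and, for all $u\subseteq U$,
$$P(u\cup a_S)=P(u\cup b_S)\quad\text{for all }S\subsetneq E,\qquad\text{and}\qquad f(u\cup a_E)=f(u\cup b_E).$$
A frame is *invisible over $U$* if it matches $(\emptyset,\dots,\emptyset)$ over $U$.

Matching frames may give different values of $P$ when $S=E$. The main lemma says that an invisible frame can repair this difference.

**Lemma 6.** *For every $e\ge1$ and finite $J\subseteq V$ there is a finite $J'\supseteq J$ with the following property. Let $a$ and $b$ be $e$-frames that match over $J'$, and let $U\subseteq V$ be finite. Then there is an $e$-frame $z$, invisible over $U$, such that*
$$P(w\cup a_E\cup z_E)=P(w\cup b_E)\qquad\text{for all }w\subseteq J.\tag{2}$$

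*Proof.* Suppose that no $J'$ works. Put $J_1=J$. Given $J_t$, choose frames $a^t,b^t$ matching over $J_t$ and a finite set $U_t$ for which no $z$ exists. Put
$$J_{t+1}=J_t\cup U_t\cup a^t_E\cup b^t_E .$$
The frames with index $t$ thus avoid $J$, all earlier frames, and all earlier sets $U_s$.

We apply the infinite Ramsey theorem in two stages, each involving finitely many finite colorings. First choose an infinite $\Theta\subseteq\mathbb N$ such that, for each $w\subseteq J$ and $0\le j\le D$, the value
$$P(w\cup a_E^{s_1}\cup\dots\cup a_E^{s_j}\cup b_E^{s})\tag{3}$$
is the same for all $s_1<\dots<s_j<s$ in $\Theta$. Let $t_1=\min\Theta$.

Next choose an infinite $\Theta'\subseteq\Theta\setminus\{t_1\}$ such that, for each $u\subseteq U_{t_1}$, $S\subseteq E$ and $1\le j\le D$, the value
$$P(u\cup a_S^{s_1}\cup\dots\cup a_S^{s_j})\tag{4}$$
is the same for all $s_1<\dots<s_j$ in $\Theta'$. Take $t_2<\dots<t_{M+1}$ in $\Theta'$, and define
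$$z_k=a_k^{t_2}\cup\dots\cup a_k^{t_M}\cup b_k^{t_{M+1}}\qquad(k\in E).$$
Then $z$ is an $e$-frame avoiding $U_{t_1}$.

We first show that $z$ is invisible over $U_{t_1}$. Let $u\subseteq U_{t_1}$ and $S\subseteq E$, and put $v=u\cup a_S^{t_2}\cup\dots\cup a_S^{t_M}$. By (4), Lemma 4 applies to the polynomial $y\mapsto P(u\cup\bigcup_{i\in y}a_S^{t_{i+1}})$ on $[M]$. It gives
$$P(v\cup a_S^{t_{M+1}})=P(u).$$
Now $u\cup z_S=v\cup b_S^{t_{M+1}}$, and the two frames with index $t_{M+1}$ match over $J_{t_{M+1}}\supseteq v$. Hence $P(u\cup z_S)=P(u)$ for $S\ne E$, and $f(u\cup z_E)=f(u)$.

We next verify (2) for $a^{t_1}$ and $b^{t_1}$. Let $w\subseteq J$. By (3), Lemma 4 applies to the polynomial $y\mapsto P(w\cup b_E^{t_{M+1}}\cup\bigcup_{i\in y}a_E^{t_i})$ on $[M]$. Therefore
$$P(w\cup a_E^{t_1}\cup z_E)=P(w\cup b_E^{t_{M+1}})=P(w\cup b_E^{t_1}),$$
where the second equality is (3) with $j=0$. So $z$ works for $a^{t_1},b^{t_1},U_{t_1}$, contrary to their choice. □

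We use these repairs one degree at a time.

**Lemma 7.** *For every $e\ge0$ and finite $J\subseteq V$ there is a finite $K\supseteq J$ with the following property. For every finite $W$ with $K\subseteq W\subseteq V$, there is a minor $Q(y)=P(X_y)$ on $W$ such that:*

- *(a) $X_j=\{j\}$ for all $j\in J$;*
- *(b) $(Q,A)$ computes $f$ on the subsets of $W$;*
- *(c) $Q(L)=Q(L')$ whenever $L,L'\subseteq W$, $L\equiv_KL'$ and $|L\setminus J|\le e$.*

*Proof.* We use induction on $e$, for all $J$ simultaneously. For $e=0$, take $K=J$ and $X_i=\{i\}$. The hypothesis of (c) then forces $L=L'$.

Let $e\ge1$. Obtain $J'$ from Lemma 6 for $(e,J)$, and obtain $K\supseteq J'$ from the induction hypothesis for $(e-1,J')$. Given $W$, start with the minor $Q$ supplied by that hypothesis. It satisfies (b), together with

- (a′) $X_j=\{j\}$ for all $j\in J'$;
- (c′) $Q(L)=Q(L')$ whenever $L\equiv_KL'$ and $|L\setminus J'|\le e-1$.

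Choose one representative from each $\equiv_K$-class of $e$-subsets of $W\setminus J'$. We process the other $e$-subsets of $W\setminus J'$ one by one, maintaining (a′), (b) and (c′).

Let $I=\{i_1<\dots<i_e\}$ be the current set, and let $I^*=\{i_1^*<\dots<i_e^*\}$ be its representative. The bijection witnessing $I\equiv_KI^*$ sends $i_k$ to $i_k^*$. Using the current blocks, define frames by $a_k=X_{i_k}$ and $b_k=X_{i_k^*}$. They avoid $J'$ by (a′).

Let $w\subseteq J'$. For $S\subsetneq E$, (E3) and (c′) give
$$P(w\cup a_S)=Q(w\cup\{i_k:k\in S\})=Q(w\cup\{i^*_k:k\in S\})=P(w\cup b_S).$$
Property (b) and the equivalence $I\equiv_KI^*$ give
$$f(w\cup a_E)=f(w\cup I)=f(w\cup I^*)=f(w\cup b_E).$$
So $a$ and $b$ match over $J'$.

Apply Lemma 6 with $U=X_W$, and replace each block $X_{i_k}$ by $X_{i_k}\cup z_k$. The blocks stay disjoint because $z$ avoids $U$. In terms of the old blocks, the new minor is
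$$\widetilde Q(y)=P(X_y\cup z_S),\qquad S=\{k:i_k\in y\}.$$
Since $z$ is invisible over $U$ and satisfies (2), we have:

1. $\widetilde Q(y)=Q(y)$ unless $I\subseteq y$;
2. $\widetilde Q(y)\in A$ if and only if $Q(y)\in A$, for all $y$;
3. $\widetilde Q(w\cup I)=Q(w\cup I^*)$ for all $w\subseteq J$.

Replace $Q$ by $\widetilde Q$. Property (a′) is untouched, (b) follows from item 2, and (c′) follows from item 1. By item 1, the values $Q(w\cup I'')$ with $w\subseteq J$ are also unchanged for every other $e$-subset $I''$ of $W\setminus J'$. Thus earlier repairs survive. At the end,
$$Q(w\cup I)=Q(w\cup I^*)\quad\text{for all }w\subseteq J\text{ and all $e$-subsets }I\subseteq W\setminus J'.\tag{5}$$

It remains to check (c). Let $\sigma$ witness $L\equiv_KL'$, where $|L\setminus J|\le e$. If $|L\setminus J'|\le e-1$, use (c′). Otherwise $L=w\cup I$, with $w\subseteq J$ and $I$ an $e$-subset of $W\setminus J'$. Then $L'=w\cup\sigma(I)$. By (E3), $\sigma(I)$ is an $e$-subset of $W\setminus J'$ with the same representative as $I$, so (5) applies. □

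We now return to finite polynomials. The bound in the next theorem is independent of $n$.

**Theorem 8.** *For every function $\varphi:\mathbb N\to\mathbb N$ there is a number $\ell=\ell(\mathcal C,d,\varphi)$ with the following property. Let $(P,A)$ compute $f$, where $P\in\mathcal C$ is defined on $[n]$. Let $J_0\subseteq\dots\subseteq J_\ell\subseteq[n]$ satisfy $|J_t|\le\varphi(t)$ for all $t$. Then for some $t<\ell$ there is a $J_t$-uniform $Q\in\mathcal C$ on $J_{t+1}$ such that $(Q,A)$ computes $f$ on the subsets of $J_{t+1}$.*

*Proof.* A *bad chain of length $\ell$* consists of an ordered set $J_\ell$, subsets $J_0\subseteq\dots\subseteq J_\ell$ with $|J_t|\le\varphi(t)$, a polynomial $P\in\mathcal C$ on $J_\ell$, and a set $A$, such that the conclusion fails for every $t<\ell$. Failure at $t$ depends only on the data restricted to $J_{t+1}$. Hence truncations of bad chains are bad, and it suffices to bound the length of bad chains.

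Up to order-preserving renaming of variables, there are finitely many bad chains of each length. If the lengths were unbounded, König's lemma would give an infinite sequence of bad chains, each extending the previous one. Their union is a linearly ordered, at most countable set $V=\bigcup_tJ_t$, with a set $A$ and a map $P$ on finite subsets. By (1), $P$ is a polynomial of degree at most $D$.

Apply Lemma 7 with $e=d$ and $J=\emptyset$ to obtain $K$. Choose $t$ with $K\subseteq J_t$, and take $W=J_{t+1}$. The resulting minor $Q$ computes $f$ on $W$ with accepting set $A$. It is $K$-uniform, and hence $J_t$-uniform by (E2). Its blocks lie in some $J_s$, so $Q\in\mathcal C$ by (A1). This contradicts failure at $t$. □

For computable $\varphi$, the number $\ell$ can be found by listing the bad chains of each length until there are none. The learning algorithm does not need its value.

### 3.4 The Learning Algorithm

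> **Algorithm Learn**$(f)$
>
> *Input:* Membership query access to $f\in F_{\mathcal C}$ on $[n]$.
>
> *Output:* A pair $(Q,A)$ computing $f$, with $Q\in\mathcal C$.
>
> Set $J=\emptyset$ and repeat the following round.
>
> 1. For each $I\subseteq[n]$ with $|I|\le d$, query $f$ on all subsets of $J\cup I$. Sort these sets $I$ into $\equiv_J$-classes.
> 2. For each table $\tau$ that is constant on the classes, and each $A\subseteq G$, call **Consistent**$(\hat\tau,A)$. If it reports equality, output $(\hat\tau,A)$ and stop. Otherwise shrink its counterexample to one of size at most $c$.
> 3. Add to $J$ all variables of these small counterexamples.

**Theorem 9.** *Learn stops after a constant number of calls to Consistent. Apart from these calls, it is deterministic and uses $O(n^d)$ membership queries and $O(n^d)$ time.*

*Proof.* We first explain how to shrink a counterexample $x$ with $|x|>c$. Split $x$ into $c+1$ blocks whose sizes differ by at most one. The minor of the disagreement set on these blocks is nonempty. By Corollary 3, some union of at most $c$ blocks is a counterexample, and we find one by trying all such unions. Its size is at most $(1-\frac1{2c+2})|x|$. Repeating this step takes $O(\log n)$ queries and $O(n^d)$ time in total.

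Let $J_t$ be the value of $J$ at the start of round $t=0,1,\dots$. By (E1), this round has at most $2^{|G|}|G|^{\kappa(|J_t|)}$ candidates. Hence $|J_t|\le\varphi(t)$, where
$$\varphi(0)=0,\qquad\varphi(t+1)=\varphi(t)+c\,2^{|G|}|G|^{\kappa(\varphi(t))}.$$

Take $\ell$ from Theorem 8, and suppose that rounds $0,\dots,\ell-1$ all fail. The theorem provides $t<\ell$ and a pair $(Q,A)$ on $J_{t+1}$. Since $Q$ is $J_t$-uniform, some table $\tau$ of round $t$ agrees with $Q$ on the subsets of $J_{t+1}$ of size at most $d$. By (A2), $\hat\tau$ agrees with $Q$ on all subsets of $J_{t+1}$. So $(\hat\tau,A)$ has no counterexample inside $J_{t+1}$. But step 3 placed one there, a contradiction.

There are therefore at most $\ell$ rounds. In each round, $|J|$ and the number of candidates are bounded by constants. Step 1 and the construction of each candidate cost $O(n^d)$. □

The proof also works if step 2 tries only one set $A$, provided that $f$ has a representation with that accepting set. This gives a counterpart of [7, Theorem 8] that covers all monomials, including those that interact with $J$.

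**Corollary 10.** *There is a constant $s$ such that every pair $(P,A)$ with $P\in\mathcal C$ computes the same function as some pair $(Q,A)$ in which $Q\in\mathcal C$ is $J$-uniform and $|J|\le s$.*

### 3.5 Checking Consistency with Few Queries

Trying all inputs of size at most $c$ gives an exponent that depends on the ring. We remove this dependence by finding a small test set by brute force and applying it recursively.

**Lemma 11.** *Consistent can be implemented deterministically with $n^{d+O(1/\log\log n)}$ membership queries in time $n^{d+1+o(1)}$.*

*Proof.* Put $s=\lfloor(\log n)^{1/(2d)}\rfloor$ and $\lambda=s/2^{c+1}$. We may assume that $n$ is large enough that $\lambda\ge2$.

There are $2^{O(s^d)}$ disagreement sets on the variable set $[s]\times[c]$, and (A2) lets us list them. By Lemma 5 and averaging, for any collection of nonempty ones there is an assignment lying in at least a $\delta$ fraction of them. Greedy selection thus gives a family $H$ of $O(s^d)$ subsets of $[s]\times[c]$ that meets every nonempty disagreement set. This takes time $2^{O(s^d)}=n^{o(1)}$. For $h\in H$, write $h(i)=\{l:(i,l)\in h\}$.

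Let $Z$ be a disagreement set on $\nu>s$ variables. Arrange the variables in an array with $s$ rows and $\lceil\nu/s\rceil$ columns, leaving some cells empty. Fix $h\in H$. For each column $j$ and each $v\subseteq[c]$, let $X_{j,v}$ consist of the variables of column $j$ in the rows $i$ with $h(i)=v$. These blocks define a minor $Z_h$ on $2^c\lceil\nu/s\rceil\le\nu/\lambda$ variables.

*If $Z$ is nonempty, then some $Z_h$ is nonempty.* Indeed, by Corollary 3, some member of $Z$ lies within distinct columns $j_1,\dots,j_k$ with $k\le c$. Consider the minor of $Z$ on $[s]\times[c]$ whose block $(i,l)$ is the content of cell $(i,j_l)$ for $l\le k$, and is empty for $l>k$. This minor is nonempty, so it contains some $h\in H$. For that $h$,
$$\bigcup_{l\le k}\ \bigcup_{v\ni l}X_{j_l,v}\in Z,$$
which shows that $Z_h$ is nonempty.

Start with the disagreement set of the target and the hypothesis. Branch over all $h\in H$ repeatedly, until at most $s$ variables remain. At each leaf, try all assignments; each corresponds to one query to $f$. This finds a counterexample whenever one exists.

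Nodes at depth $t$ have $n_t\le n/\lambda^t$ variables. The final depth $T$ therefore satisfies $\lambda^T\le n$, so $T=O(\log n/\log\log n)$. Also $|H|\le C\lambda^d$ for a constant $C\ge1$. The number of nodes at depth $t$ is thus at most
$$C^t\lambda^{dt}\le C^T(n/n_t)^d .$$
In particular, there are at most $2^sC^Tn^d=n^{d+O(1/\log\log n)}$ queries.

At each node we store its blocks as subsets of $[n]$, together with the corresponding minor of the hypothesis. Each entry in the table of this minor is a value of the parent's minor on a set of size at most $ds$. By (A2), a node at depth $t$ costs $O(n+s^dn_t^d)$ time. Each query costs a further $O(n)$ time. The total is $n^{d+1+o(1)}$. □

**Theorem 12 (Main Theorem).** *Fix a finite ring $\mathcal R$ and $d\ge1$. The Boolean functions computed by polynomials of degree at most $d$ over $\mathcal R$, with arbitrary accepting sets, are exactly and properly learnable from membership queries in each of the following ways:*

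1. *deterministically in polynomial time, using only queries of constant weight;*
2. *deterministically with $n^{d+O(1/\log\log n)}$ queries in time $n^{d+1+o(1)}$;*
3. *with failure probability at most $\varepsilon\le\frac12$, using $O(n^d+\log\frac1\varepsilon)$ queries and $O(n^d\log\frac1\varepsilon)$ time.*

*The same holds for $F_{\mathcal C}$, with hypotheses from $\mathcal C$, for every $d$-admissible class $\mathcal C$.*

*Proof.* Apply Theorem 9. For item 1, let Consistent try all inputs of size at most $c$. No shrinking is then needed, and the queries of step 1 have weight at most $\varphi(\ell)+d$. For item 2, use Lemma 11.

For item 3, let Consistent compare the two functions on $O(\log\frac1\varepsilon)$ uniformly random inputs. Every counterexample it returns is valid, so the constant bound on the number of calls still holds. By Lemma 5 and a union bound over these calls, a wrong hypothesis is accepted with probability at most $\varepsilon$. □

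**Proposition 13.** *If $\mathcal R\ne\{0\}$, every learner that identifies each target of degree at most $d$ with probability at least $\frac12$ needs at least $\binom nd-1$ membership queries in the worst case.*

*Proof.* Fix $g\ne0$ and $A=\{0\}$. For a family $\mathcal F$ of $d$-subsets of $[n]$, give coefficient $g$ to the monomials in $\mathcal F$ and $0$ to all others. A $d$-set is rejected exactly when it belongs to $\mathcal F$. This gives $2^{\binom nd}$ distinct targets. For some fixing of its coins, the learner identifies at least half of them, while $q$ queries allow at most $2^q$ outcomes. □

## 4 Extensions to Programs and to Higher Degree

### 4.1 Programs over Nilpotent Groups

Let $N$ be a finite nilpotent group of class $d\ge1$. A *program* over $N$ is a sequence of instructions. Each instruction is a constant, or a triple $(i,g,h)$ that yields $g$ if $i\notin x$ and $h$ if $i\in x$. The value of the program on $x$ is the product of these elements. The program accepts if this value lies in a given set $A\subseteq N$.

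Put $N_0=N_1=N$ and $N_{k+1}=[N_k,N]$ for $k\ge1$. Then $[N_i,N_j]\subseteq N_{i+j}$ and $N_{d+1}=\{1\}$. Let $\langle g,I\rangle$ be the map equal to $g$ on supersets of $I$ and to $1$ elsewhere. Order the subsets of the variables by size, and then lexicographically. The following normal form is standard for Host–Kra cube groups; see [10, Appendix E].

**Lemma 14.** *The maps computed by programs over $N$ are exactly the ordered products $\prod_{|I|\le d}\langle g_I,I\rangle$ with $g_I\in N_{|I|}$. Each such product has a program of length $O(n^d)$.*

*Proof.* Pointwise, we have
$$[\langle g,I\rangle,\langle h,I'\rangle]=\langle[g,h],I\cup I'\rangle .$$
For $|I|\le1$, the map $\langle g,I\rangle$ is one instruction. For $k\ge 1$, each element of $N_{k+1}$ is a product of boundedly many commutators $[g,h]$ with $g\in N_k$. By induction on $|I|$, each $\langle g,I\rangle$ with $g\in N_{|I|}$ has a program of constant length. This gives one inclusion and the length bound.

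Conversely, list all subsets in order as $I_1,I_2,\dots$. Let $B_j$ be the group $\{\langle g,I_j\rangle:g\in N_{|I_j|}\}$, and let $\Gamma_j$ be generated by all $B_l$ with $l\ge j$. Proper supersets of a set come later in the list, so the commutator identity shows that every $\Gamma_j$ is normal in $\Gamma_1$. Hence $\Gamma_j=B_j\Gamma_{j+1}$, and $\Gamma_1=B_1B_2\cdots$. Every instruction lies in $\Gamma_1$, and so does every program. □

**Theorem 15.** *Functions accepted by programs of any length over a fixed finite nilpotent group $N$ of class $d$ are exactly learnable within each of the bounds of Theorem 12. The hypothesis is a program of length $O(n^d)$ over $N$ itself. Every learner needs $\Omega(n^d)$ queries.*

*Proof.* We show that the maps computed by programs form a $d$-admissible class.

Write $N$ as the direct product of its Sylow subgroups $S_p$, and embed it multiplicatively in the ring $\Lambda=\prod_p\mathbb F_p[S_p]$. Let $\Delta$ be the product of the augmentation ideals. The augmentation ideal of a finite $p$-group over $\mathbb F_p$ is nilpotent, so $\Delta^{D+1}=0$ for some constant $D$.

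The instruction $(i,g,h)$ equals $g+(h-g)x_i$, where $x_i$ is the $i$th input bit and $h-g\in\Delta$. When we expand a product of instructions, every term with more than $D$ factors from $\Delta$ vanishes. Thus programs are polynomials of degree at most $D$ over the additive group of $\Lambda$. Property (A1) holds by substituting into the instructions.

For (A2), process the sets $I$ of size at most $d$ in order. Put
$$g_I=\Big(\prod_{L\subsetneq I}g_L\Big)^{-1}\tau(I)$$
if this element belongs to $N_{|I|}$, and put $g_I=1$ otherwise. Let $\hat\tau=\prod_I\langle g_I,I\rangle$. Its value at $x$ is the ordered product of the $g_I$ with $I\subseteq x$, so the time bounds hold.

Suppose that $\tau$ agrees with a program $Q$ on the subsets of $W$ of size at most $d$. By induction on $|I|$, the elements $g_I$ with $I\subseteq W$ are those of the normal form of $Q$. Hence $\hat\tau$ and $Q$ agree on all subsets of $W$.

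Theorem 12 now applies. We convert its output to a program by Lemma 14 and intersect the accepting set with $N$. For the lower bound, repeat the proof of Proposition 13 with $\prod_{I\in\mathcal F}\langle g,I\rangle$, where $1\ne g\in N_d$. □

### 4.2 Higher Degree

Theorem 8 gives no useful bound when $d$ grows with $n$. If improper hypotheses are allowed, a short recursion removes the read restriction in this range too. It recovers a function from a Hamming ball, as is done for low-sensitivity functions in [9].

Fix $\mathcal R=\mathbb Z_m^l$, where $m$ has $r\ge2$ distinct prime factors. By [7, Proposition 15], which rests on the bound of Tardos and Barrington [14], Corollary 3 holds for degree $d$ over $\mathcal R$ with $c=2^{O(d^{r-1})}$.

**Proposition 16.** *Let $f$ be computed in degree at most $d$ over this ring. From the values of $f$ on inputs of weight at most $c$, any value $f(x)$ can be computed deterministically in time $n^{2^{O(d^r)}}$.*

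*Proof.* If $|x|\le c$, look up the value. Otherwise split $x$ into $c+1$ nearly equal blocks, and recursively evaluate $f$ on all unions of at most $c$ blocks. Search for a pair of degree at most $d$ on $c+1$ variables that fits these values. The corresponding minor of the target is one such pair. By Corollary 3, every such pair gives the value $f(x)$ on the full set.

The recursion has depth $O(c\log n)$ and branching at most $2^{c+1}$. Each search takes time $2^{O((c+2)^d)}$. The total is $n^{O(c^2)}2^{O((c+2)^d)}\le n^{2^{O(d^r)}}$. □

The table of values and this evaluator form an exact hypothesis. Its cost is quasipolynomial for $d=O((\log\log n)^{1/r})$. The bound of [7, Theorem 16] requires a read restriction and is quasipolynomial only for $d=O(\log\log\log n)$, although that algorithm is proper.

## 5 Future Work

The main quantitative question is the size of the set $J$ in Corollary 10. A good explicit bound could extend proper learning to the degrees covered by Proposition 16.

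The deterministic query bound exceeds the optimum by a factor $n^{o(1)}$, all of it spent in Consistent. Lemma 5 and a union bound show that some set of $O(n^d)$ inputs meets every nonempty disagreement set. Constructing such a set in polynomial time would close the gap.
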